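# How much reversibility does scheduling under non-reversible energy sources need?

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider preemptive on/off tasks with time windows, supplied by non-reversible sources with time-invariant piecewise-linear costs. The Dantzig-Wolfe relaxation of this problem gives a strong lower bound, which a schedule cannot in general attain. We ask how large an added storage unit must be for the bound to become attainable. The storage is lossless, has no power limit, and returns to a freely chosen initial level.

Let $b_1\ge b_2$ be the two largest task demands per period. Let $\Delta$ be the length of the longest interval on which a source cost exceeds its convex envelope. We prove that the worst-case threshold is exactly
$$\kappa=\max\{b_1+b_2,\ b_1+\Delta,\ 2\Delta\},$$
whatever the durations and the numbers of tasks, sources and periods. With capacity $\kappa$, the bound is attained up to the non-convexity of one source in one period, by an algorithm that is polynomial in the input size and the number of periods. For every smaller capacity, there are instances whose cost exceeds the bound by an amount proportional to the horizon. For convex costs the threshold is $b_1+b_2$, and there is no additive loss.

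**Keywords:** energy-aware scheduling, energy storage, extended formulation, rounding, prefix discrepancy

**Mathematics Subject Classification:** 90B35, 90C11, 90C27

## 1 Introduction

In the model of Ngueveu, Artigues and Lopez [13], the tasks in process during a period create an energy demand. Non-reversible sources must cover it in that same period, at a non-linear cost. The problem is NP-hard, yet the linear relaxation of its extended formulation reaches on average 99.97% of the best known cost on the instances of [13]. Reversible sources are left there as future work.

We connect these two subjects by measuring the integrality gap in units of storage. How large a battery makes the Dantzig-Wolfe bound achievable by an actual schedule? A priori, the answer could grow with the number of tasks, with their durations or with the horizon.

The two practical examples of [13] illustrate the answer. Under an inclining block tariff, which is convex, it suffices to store what the two largest tasks consume in one period. For a fuel cell whose cost is first concave and then convex, one more quantity matters, namely its output at best efficiency.

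The contributions, all for lossless storage, are the following. First, we round any fractional solution using additional capacity $\kappa$, while keeping the progress of every task within one period of its fractional progress (Theorem 4.3). Second, we show that no smaller capacity suffices in the worst case, in each of the three regimes of the formula, even when the target is the Dantzig-Wolfe bound (Theorem 5.1). Third, for a storage of given capacity $B\ge\kappa$, we obtain a fraction $1-\kappa/B$ of the largest possible saving, up to the same additive term as in the first result (Corollary 6.1). Fourth, we observe that, unless P = NP, a polynomial algorithm needs a capacity of order $b_1$ even to match the optimum without storage (Proposition 6.3).

Section 2 reviews related work and Section 3 defines the problem. Section 4 gives the rounding procedure and Section 5 the matching instances. Algorithmic consequences appear in Section 6, followed by the conclusions.

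## 2 Literature review

The closest work is that of Ngueveu, Artigues, Absi and Kedad-Sidhoum [12]. They add a storage resource and time-dependent costs to the model of [13], and propose formulations, bounds and a matheuristic. Bredereck, Fluschnik and Heeger [6] study the complexity of scheduling non-preemptive tasks with a battery. In these studies the capacity is given. To our knowledge, the capacity needed to attain a relaxation bound has not been determined before.

A storage level is a cumulative difference between supply and demand, so the question is one of rounding with bounded prefix errors. Sum-up rounding [14] and error diffusion [5] control such errors for switched devices. Rounding every task separately in this manner gives a capacity of order $\sum_i b_i$. Rounding in the style of Lenstra, Shmoys and Tardos [8] bounds the error in each period by the largest demand, but does not prevent these errors from accumulating.

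For equal demands, the individual and total prefix errors can be controlled together by network flows, as in the proportionate-fair schedules of Baruah, Cohen, Plaxton and Varvel [3]. For unequal weights flow integrality is lost, and related questions are studied around the unsplittable flow conjecture of Morell and Skutella [11]. Bansal, Rohwedder and Svensson [2] obtain prefix errors of $O(\sqrt{\log n})$ times the largest weight for assignments. Bérczi, Liu, Reis and Tarnawski [4] obtain a factor $O(\log n)$ for matroid bases. Liu and Reis [9] obtain a sharp constant for weighted chairman assignment, where weights belong to time steps and each step goes to one recipient. Here the weights belong to the tasks, any number of tasks may run together, and each must receive an exact number of distinct periods in its window.

Several ingredients below have precedents. The comparison of carries in Lemma 4.1 is a weighted counterpart of the lexicographic priority rule of [3]. The additive term is of Shapley-Folkman type [1]. A forced drift, as used in Section 5, also appears in a different lower bound in [9].

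## 3 Problem statement and lower bounds

The periods are $1,\dots,T$. Task $i\in\{1,\dots,n\}$ has an integer duration $p_i$, a demand $b_i>0$ per period, and a window $W_i$ consisting of at least $p_i$ consecutive periods. Tasks are numbered so that $b_1\ge b_2\ge\cdots$, with $b_2=0$ if $n=1$.

Source $s\in\mathcal S$ has a cost function $f_s$ on its power range $[0,U_s]$, denoted $(\rho^s)^{-1}$ in [13]. It is the same in all periods, non-decreasing, piecewise linear and lower semicontinuous, with $f_s(0)=0$. Fixed charges are thus allowed. As in [13], the sources act as a single source on $[0,U]$, where $U=\sum_sU_s$, with cost
$$f(w)=\min\Big\{\sum_s f_s(w^s):\ \sum_s w^s=w,\ 0\le w^s\le U_s\Big\}.$$

With a storage of capacity $B$, the problem is
$$(\mathrm P_B)\qquad z(B)=\min\ \sum_{t=1}^T f(w_t)\tag{1}$$
subject to
$$\sum_{t\in W_i}x_{it}=p_i,\qquad x_{it}=0\ \text{ for } t\notin W_i,\tag{2}$$
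$$e_t=e_{t-1}+w_t-\sum_i b_ix_{it},\tag{3}$$
$$0\le e_t\le B,\qquad e_T=e_0,\qquad 0\le w_t\le U,\tag{4}$$
$$x_{it}\in\{0,1\}.\tag{5}$$

Constraints (2) schedule the tasks. Constraints (3) link the storage level $e_t$ to the supply $w_t$. By (4), the storage brings no free energy. Problem $(\mathrm P_0)$ is that of [13]. Durations are written there as inequalities, which is equivalent for non-decreasing costs.

Let $\mathcal L_t$ be the family of task sets $l$, including the empty set, whose windows all contain $t$ and whose total demand $b(l)$ is at most $U$. The Dantzig-Wolfe bound of [13] is
$$z_{\rm DW}=\min\Big\{\sum_{t}\sum_{l\in\mathcal L_t}f(b(l))\,y_{lt}:\ \sum_{l\in\mathcal L_t}y_{lt}=1\ \ \forall t,\quad \sum_t\sum_{l\in\mathcal L_t,\,l\ni i}y_{lt}=p_i\ \ \forall i,\quad y\ge0\Big\}.$$

Write $\check f$ for the convex envelope of $f$. Let $(\mathrm R_B)$ be obtained from $(\mathrm P_B)$ by replacing $f$ with $\check f$ and (5) with $0\le x_{it}\le1$. Denote its value by $\check z(B)$. Setting $x_{it}=\sum_{l\ni i}y_{lt}$ and applying Jensen's inequality gives
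$$\check z(0)\le z_{\rm DW}\le z(0).\tag{6}$$

A *hump* of source $s$ is a maximal open interval on which $f_s>\check f_s$. The envelope $\check f_s$ is affine on each hump, and it equals $f_s$ at $0$, at $U_s$ and at its own breakpoints. Define:

- $\Delta$, the largest width of a hump of any source;
- $\gamma=\max_s\sup_w\,(f_s(w)-\check f_s(w))$, the largest height of a hump;
- $\beta_1\ge\beta_2$, the two largest entries of the list $(b_1,b_2,\Delta,\Delta)$.

Then $\kappa=\beta_1+\beta_2$. If all sources are convex, then $\Delta=\gamma=0$.

The first lemma shows that $f$ never has to be computed.

**Lemma 3.1** *One can compute in polynomial time the envelope $\check f$, a rule dividing each supply $w$ among the sources at some cost $F(w)\ge f(w)$, and a family of disjoint open intervals of length at most $\Delta$, such that:*

- *outside these intervals, $F=\check f$;*
- *on each of them, $\check f$ is affine and $F\le\check f+\gamma$.*

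**Proof** Cut each range $[0,U_s]$ into segments at the breakpoints of $\check f_s$ and at the ends of the humps. Sort all segments by their slope under $\check f_s$, keeping the segments of each source in their natural order. Supply $w$ by filling the segments in this order. Let $F(w)$ be the true cost of this division, and $G(w)$ its cost under the envelopes $\check f_s$.

The function $G$ is convex, and it is the least cost of supplying $w$ under the envelopes. Hence $G\le\check f\le f\le F$.

At most one source operates strictly inside a segment, and all others operate at points where $f_s=\check f_s$. So $F-G$ is, on each segment, a translate of the corresponding part of some $f_s-\check f_s$. In particular, $F=G$ at the ends of the segments. Since $G$ is affine between these ends and $\check f$ is convex, $\check f=G$. The required intervals are the translated humps. ■

From now on these intervals are also called humps. Lemma 3.1 shows that $(\mathrm R_B)$ is a linear program of size polynomial in $T$ and the input size.

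## 4 Rounding with capacity $\kappa$

The periods are processed in chronological order. In each period, exchanges that do not use the storage settle all decisions but one. The storage absorbs the last decision in a way that does not accumulate.

### 4.1 Exchange between two tasks

A *progress curve* is a finite sequence $X(0),\dots,X(N)$ with $X(0)$ an integer and $0\le X(\tau)-X(\tau-1)\le1$. A progress curve $X'$ *refines* $X$ if
$$\lfloor X(\tau)\rfloor\le X'(\tau)\le\lceil X(\tau)\rceil\qquad\text{for all }\tau.$$
Refinement is transitive and never changes an integer value.

**Lemma 4.1** *Let $X,Y$ be progress curves on $\{0,\dots,N\}$, with $N\ge1$, and let $a,c>0$. In $O(N)$ operations one can find refinements $X',Y'$ such that $aX'+cY'=aX+cY$ and at least one of $X'(1),Y'(1)$ is an integer.*

**Proof** Assume that neither $X(1)$ nor $Y(1)$ is an integer. Put
$$u_\tau=a\,(X(\tau)-\lfloor X(\tau)\rfloor),\qquad v_\tau=c\,(Y(\tau)-\lfloor Y(\tau)\rfloor),\qquad m_\tau=u_\tau+v_\tau .$$
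The *carry* of $X$ at $\tau$ is $\lfloor X(\tau)\rfloor-\lfloor X(\tau-1)\rfloor\in\{0,1\}$. Consider a sequence $X'(\tau)=\lfloor X(\tau)\rfloor+u'_\tau/a$ with all $u'_\tau\in[0,a]$. Its increment at $\tau$ lies in $[0,1]$ if and only if
$$u'_\tau\ge u'_{\tau-1}\ \text{ when the carry is }0,\qquad u'_\tau\le u'_{\tau-1}\ \text{ when the carry is }1.\tag{7}$$
The same holds for $Y'(\tau)=\lfloor Y(\tau)\rfloor+v'_\tau/c$. In particular, $u$ and $v$ satisfy (7).

Let $r\ge2$ be the first index at which the two carries differ or one of $X(r),Y(r)$ is an integer. Put $r=N+1$ if there is no such index. If $r\le N$, we may assume, after swapping $(X,a)$ and $(Y,c)$ if necessary, that one of the following holds:

(i) at $r$, the carry of $X$ is 1 and that of $Y$ is 0;

(ii) at $r$, the carries are equal and $Y(r)$ is an integer.

For $1\le\tau<r$ set
$$u'_\tau=\min(a,m_\tau),\qquad v'_\tau=\max(0,m_\tau-a),\tag{8}$$
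and leave all other values unchanged. Then $u'_\tau+v'_\tau=m_\tau$, $u_\tau\le u'_\tau\le a$ and $0\le v'_\tau\le v_\tau$. Only non-integer values of $X$ and $Y$ change, so the floor and ceiling bounds hold. Moreover $u'_1=a$ or $v'_1=0$.

It remains to check (7) for $\tau\le\min(r,N)$. At $\tau=1$ both carries are 0 and $u_0=v_0=0$, so (7) holds.

For $2\le\tau<r$ the carries agree. Hence $m$ moves from $\tau-1$ to $\tau$ in the direction required by (7). Both expressions in (8) are non-decreasing in $m_\tau$, so $u'$ and $v'$ move in that direction too.

In case (ii) we have $v_r=0$, so the unchanged values at $r$ also satisfy (8). The preceding argument then applies at $r$. In case (i),
$$u'_{r-1}\ge u_{r-1}\ge u_r\qquad\text{and}\qquad v'_{r-1}\le v_{r-1}\le v_r,$$
which is (7) at $r$. ■

### 4.2 A hump acts as a task

Fix a hump $(\theta,\theta+g)$. For a supply $w$, define
$$\eta(w)=\min\{1,\max\{0,(\theta+g-w)/g\}\}.$$
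This is the unused share of the layer $[\theta,\theta+g]$. Leaving that layer unused has the same effect on the storage as running a task of demand $g$.

**Lemma 4.2** *For $\tau$ in a set of periods, let $w_\tau\in[0,U]$ and $\eta'_\tau\in[0,1]$, with $\sum_\tau\eta'_\tau=\sum_\tau\eta(w_\tau)$. Put*
$$w'_\tau=w_\tau-g\,(\eta'_\tau-\eta(w_\tau)).\tag{9}$$
*Then $w'_\tau\in[0,U]$ and $\sum_\tau\check f(w'_\tau)\le\sum_\tau\check f(w_\tau)$. If $w_\tau$ lies in the hump and $\eta'_\tau\in\{0,1\}$, then $w'_\tau$ is an end of the hump.*

**Proof** Let $\lambda$ be the slope of $\check f$ on $I=[\theta,\theta+g]$. The convex function $\check f(w)-\lambda w$ attains its minimum at every point of $I$. There are three cases.

- If $w_\tau\in I$, then $w'_\tau=\theta+g-g\eta'_\tau\in I$. This also proves the last assertion.
- If $w_\tau>\theta+g$, then $\theta<w'_\tau\le w_\tau$.
- If $w_\tau<\theta$, then $w_\tau\le w'_\tau<\theta+g$.

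In each case $w'_\tau$ lies in $I$ or between $w_\tau$ and $I$. Thus $w'_\tau\in[0,U]$ and $\check f(w'_\tau)-\lambda w'_\tau\le\check f(w_\tau)-\lambda w_\tau$. Sum over $\tau$ and use $\sum w'_\tau=\sum w_\tau$. ■

### 4.3 The rounding procedure

**Theorem 4.3** *From any feasible solution $(\bar x,\bar w,\bar e)$ of $(\mathrm R_B)$, one can construct a feasible solution $(x,w,e)$ of $(\mathrm P_{B+\kappa})$ such that*
$$\sum_t f(w_t)\le\sum_tF(w_t)\le\sum_t\check f(\bar w_t)+\gamma$$
*and*
$$\Big|\sum_{\tau\le t}(x_{i\tau}-\bar x_{i\tau})\Big|<1\qquad\text{for all }i,t.$$
*The construction takes $O(nT^2)$ arithmetic operations and $T$ searches in the list of humps. If all sources are convex, then $w=\bar w$. In particular,*
$$z(\kappa)\le\check z(0)+\gamma\le z_{\rm DW}+\gamma .$$

**Proof** Let $\bar X_i(t)=\sum_{\tau\le t}\bar x_{i\tau}$. We maintain curves $X_i$ that refine $\bar X_i$, and supplies $w_t\in[0,U]$. Initially $X_i=\bar X_i$ and $w=\bar w$. The increments of $X_i$ are denoted $x_{it}$. Refinement preserves the value $0$ before the window and the value $p_i$ from its last period on. Hence (2) always holds.

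Define the cumulative deviation
$$D(t)=\sum_ib_i\,(X_i(t)-\bar X_i(t))-\sum_{\tau\le t}(w_\tau-\bar w_\tau).$$
Task $i$ is *unsettled at $t$* if $X_i(t)$ is not an integer. The source is *unsettled at $t$* if $w_t$ lies in a hump.

For $t=1,\dots,T-1$ we perform the two steps below. When period $t$ is reached, nothing is unsettled at earlier periods, and no value at an earlier period will change again. In particular, all $X_i(t-1)$ are integers.

*Step 1: exchanges.* While at least two objects are unsettled at $t$, choose two of them.

If both are tasks, apply Lemma 4.1 to their curves on $\{t-1,\dots,T\}$, with their demands as weights.

Otherwise they are a task $i$ and the source. Let $(\theta,\theta+g)$ be the hump containing $w_t$. Define a progress curve by $Y(t-1)=0$ and increments $\eta(w_\tau)$ for $\tau\ge t$. Apply Lemma 4.1 to $X_i$ and $Y$, with weights $b_i$ and $g$. Update the supplies by (9), taking the increments of $Y'$ as $\eta'$. The integer $X_i(T)=p_i$ is unchanged, so $Y'(T)=Y(T)$ and Lemma 4.2 applies.

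In both cases $D$ is unchanged at every period and $\sum_\tau\check f(w_\tau)$ does not increase. At least one of the two objects becomes settled at $t$, and no other object is modified. After at most $n$ exchanges, at most one object is unsettled at $t$.

*Step 2: the last object.* For $\phi\in(0,1)$ and $\psi\in[0,1]$, *merging* replaces $(\phi,\psi)$ by $(0,\phi+\psi)$ if $\phi+\psi\le1$, and by $(1,\phi+\psi-1)$ otherwise. If an unsettled object remains, there are three cases.

(a) It is the source. For the hump containing $w_t$, merge $(\eta(w_t),\eta(w_{t+1}))$ and apply (9). By Lemma 4.2, the source becomes settled and $\sum_\tau\check f(w_\tau)$ does not increase. Only $D(t)$ changes, by at most $\Delta\le\beta_2$ in absolute value.

(b) It is a task $i$ with $b_ix_{it}\le\beta_2$. Merge $(x_{it},x_{i,t+1})$. This moves $X_i(t)$ to its floor or its ceiling and changes no other value of $X_i$. Only $D(t)$ changes, by an amount in $[-\beta_2,b_i]$.

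(c) It is a task $i$ with $b_ix_{it}>\beta_2$. Since $\beta_2\ge\max(b_2,\Delta)$, we have $i=1$ and $b_1=\beta_1$. Put $k=\lceil X_1(t)\rceil$, and replace $X_1(\tau)$ by $\max(X_1(\tau),k)$ for every $\tau\ge t$. The increments stay in $[0,1]$. Each modified value moves to its ceiling, so this is a refinement. Wherever $X_1(\tau)$ changes, $D(\tau)$ increases by at most $b_1-b_1x_{1t}<\beta_1-\beta_2$, where $x_{1t}$ is the value before the change.

*The deviation.* Fix $\tau$. Case (c) changes $D(\tau)$ at most once, because it makes $X_1(\tau)$ an integer permanently. Cases (a) and (b) change $D(\tau)$ at most once, when period $\tau$ is processed. If at most one change occurs, then $D(\tau)\in[-\beta_2,\beta_1]$.

If both occur, then case (c) was applied at an earlier period, and task 1 was already settled at $\tau$. The second change comes from the source or from a task $i\ge2$, so it lies in $[-\beta_2,\beta_2]$. The first lies in $[0,\beta_1-\beta_2]$. Thus in all cases the final deviation satisfies
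$$-\beta_2\le D(\tau)\le\beta_1,\qquad D(0)=D(T)=0.\tag{10}$$

*The solution.* All $X_i$ are now integer refinements of $\bar X_i$. Hence $x$ is binary and satisfies the stated progress bound. The levels $e_t=\bar e_t+\beta_1-D(t)$ satisfy (3). By (10), they satisfy (4) with capacity $B+\kappa$.

Only $w_T$ can lie in a hump. Lemma 3.1 therefore gives
$$\sum_tF(w_t)\le\sum_t\check f(w_t)+\gamma\le\sum_t\check f(\bar w_t)+\gamma .$$
If there is no hump, $w$ is never modified. The final inequalities of the theorem follow by taking $B=0$ and using (6).

Each period requires one search, at most $n$ exchanges and one application of Step 2. Each exchange and Step 2 take $O(T)$ operations. The energies $b_iX_i(\tau)$ and $w_\tau$ remain integer combinations of their initial values, the demands and the ends of the humps. For rational data, their encoding lengths therefore remain polynomial. ■

In the convex case the supply profile is preserved. That case consequently extends to convex costs and supply limits that vary from period to period.

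## 5 No smaller capacity suffices

The procedure attains the weaker of the two lower bounds in (6). One might hope that the Dantzig-Wolfe bound, whose columns are already integral in each period, requires less storage. In the worst case it does not.

**Theorem 5.1** *Let $\hat b_1\ge\hat b_2>0$ and $\hat\Delta\ge0$, and let*
$$0\le B<\max\{\hat b_1+\hat b_2,\ \hat b_1+\hat\Delta,\ 2\hat\Delta\}.$$
*There exist $\varepsilon>0$ and a single source, with continuous increasing piecewise-linear cost and $\Delta\le\hat\Delta$, for which the following holds. For arbitrarily large $T$, some instance with $b_1\le\hat b_1$ and $b_2\le\hat b_2$ is feasible without storage and satisfies*
$$z(B)\ge z_{\rm DW}+\varepsilon T .$$

The source does not depend on $T$, so the excess eventually exceeds any multiple of $\gamma$. The proof occupies the rest of this section.

### 5.1 Instances

Let $a,c\ge2$ be coprime integers and let $K\ge2$ be an integer. Put $M=a+c$ and $R=acK$. The horizon consists of $R$ rounds. Each round has a *high block* of two periods followed by a *low block* of two periods, so $T=4R$.

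There are two on/off *switches*, A of size $a$ and C of size $c$. Their reference values $\bar\alpha_t$ and $\bar\chi_t$ are given in Table 1.

| Period $t$ | $\bar\alpha_t$ | $\bar\chi_t$ | $\ell_t=a\bar\alpha_t+c\bar\chi_t$ |
|---|---|---|---|
| in a high block | $1$ | $(c-1)/(2c)$ | $a+(c-1)/2$ |
| in a low block | $1/(2a)$ | $0$ | $1/2$ |

Table 1: Reference values of the switches.

Each switch is implemented either as a task or as a hump, according to Table 2. A switch implemented as a task has its size as demand and the whole horizon as window. Its duration is $\sum_t\bar\alpha_t=2R+cK$ for A, and $\sum_t\bar\chi_t=R-aK$ for C.

| Variant | A | C | $Z$ | $\mu$ |
|---|---|---|---|---|
| I | task | task | $\{2M\}$ | $0$ |
| II | hump | task | $\{2M-a,\ 2M\}$ | $0$ |
| III | hump | hump | $\{2M-a-c,\ 2M-a,\ 2M\}$ | $1/(ac)$ |

Table 2: The three variants.

All other tasks have duration 1 and demand $1/2$:

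- each period $t$ has $2(M-\ell_t)$ *fixed* tasks with window $\{t\}$;
- each block has $4M$ *local* tasks whose window is that block.

The source has range $[0,4M]$, which covers every possible demand. Its cost is $f(w)=3w+h(w)-h(0)$, where
$$h(w)=2\operatorname{dist}(w,Z)+\mu\max(0,\,2M-a-w).$$
This function is continuous and increasing. Its convex envelope is obtained by replacing $Z$ with its convex hull. The humps are therefore the intervals between consecutive points of $Z$. In variant I the cost is a convex tariff with two pieces.

The total supply is the same in every solution of $(\mathrm P_B)$ and of the Dantzig-Wolfe relaxation. Replacing $f$ by $h$ thus shifts both objectives by the same constant. We use $h$ from now on.

### 5.2 Value of the extended formulation

**Lemma 5.2** *With objective $h$, we have $z_{\rm DW}\le\mu c\,(R-aK)$.*

**Proof** We describe a random column for each period $t$ and take its distribution as $(y_{lt})_l$. Draw $\alpha,\chi\in\{0,1\}$ with means $\bar\alpha_t,\bar\chi_t$. By Table 1, $\chi\le\alpha$ always holds. The column contains:

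- the fixed tasks of period $t$;
- each switch that is a task and has value 1;
- a uniformly random set of local tasks of the block, of total demand $\sigma=M+\ell_t-a\alpha-c\chi$.

The last choice is possible because $\sigma$ is a multiple of $1/2$ in $[0,2M]$. The mean of $\sigma$ is $M$, so each local task is chosen with probability $1/2$ in each of its two periods. All duration constraints hold.

The demand of the column is $2M$ in variant I, $2M-a\alpha$ in variant II, and $2M-a\alpha-c\chi$ in variant III. It belongs to $Z$, and its cost under $h$ is $\mu c\chi$. Summing the expectations proves the claim. ■

### 5.3 Cost with a small storage

**Lemma 5.3** *If $B\le a+c-3$, then $z(B)\ge z_{\rm DW}+K-1$.*

**Proof** Consider any solution of $(\mathrm P_B)$. Let $\hat w_t$ be a point of $Z$ nearest to $w_t$. Put $\xi_t=w_t-\hat w_t$ and $\Xi=\sum_t|\xi_t|$.

Define switch states $\alpha_t,\chi_t\in\{0,1\}$ as follows. For a switch that is a task, use its scheduling variable. For the others, use the representation $\hat w_t=2M-a\alpha_t$ in variant II, and $\hat w_t=2M-a\alpha_t-c\chi_t$ with $\chi_t\le\alpha_t$ in variant III.

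Let $\sigma_t$ be the demand of the local tasks run at $t$. In every variant, (3) reads
$$e_t-e_{t-1}=\xi_t+\ell_t-a\alpha_t-c\chi_t+(M-\sigma_t).$$
The last term sums to zero over each block. Hence $V_t=\sum_{\tau\le t}\xi_\tau-e_t$ changes over a block by the sum of $a\alpha_t+c\chi_t-\ell_t$ over that block. The sum of $\ell_t$ is $2a+c-1$ over a high block and $1$ over a low block.

Put $q_k=\sum_{t\le4k}\chi_t-k$. The preceding computation shows that $V_{4k}-V_0$ is an integer and that
$$V_{4k}-V_0\equiv c\,q_k\pmod a.\tag{11}$$
We have $q_0=0$ and $q_{k+1}\ge q_k-1$. Equality means that C is off throughout round $k+1$. Since A contributes at most $2a$ to a high block,
$$q_{k+1}=q_k-1\quad\Longrightarrow\quad V_{4k+2}\le V_{4k}-(c-1).\tag{12}$$

Let $J=\max(0,\lfloor-q_R/a\rfloor)$. For $j=1,\dots,aJ$, let $k_j$ be the first $k$ with $q_{k+1}=-j$. These indices are increasing, and $q_{k_j}=1-j$. Divide them into $J$ groups of $a$ consecutive indices.

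Within one group, the values $q_{k_j}$ are distinct modulo $a$. By (11) and coprimality, the numbers $V_{4k_j}-V_0$ are $a$ distinct integers. The largest exceeds the smallest by at least $a-1$. By (12), two periods after the smallest, $V$ is lower still by at least $c-1$.

Thus $V$ takes two values differing by at least $a+c-2$ during the time spanned by the rounds of the group. The storage level varies by at most $a+c-3$. The sum of $|\xi_t|$ over this span is therefore at least 1. The spans of different groups are disjoint, so
$$\Xi\ge J\ge-q_R/a-1.\tag{13}$$

In variants I and II, the duration of C gives $q_R=-aK$, hence $J=K$. The cost is $2\Xi\ge2K$, whereas $z_{\rm DW}\le0$ by Lemma 5.2.

In variant III, $\max(0,2M-a-w_t)\ge c\chi_t-|\xi_t|$. Using $\mu c=1/a$, $\mu\le1$ and (13), we obtain
$$\sum_th(w_t)\ge(2-\mu)\,\Xi+\frac{R+q_R}{a}\ge\frac Ra-1 .$$
Lemma 5.2 gives $z_{\rm DW}\le R/a-K$, which completes the proof. ■

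**Proof of Theorem 5.1** Let $(\hat a,\hat c)$ be a pair of largest sum among $(\hat b_1,\hat b_2)$, $(\hat\Delta,\hat b_1)$ and $(\hat\Delta,\hat\Delta)$. Use variant I, II or III respectively. Both entries of the pair are positive, because $\hat b_2>0$.

Let $a$ be a large power of two and put $\delta=\hat a/a$. Let $c$ be the largest odd integer with $c\delta\le\hat c$. Then $a$ and $c$ are coprime. For $a$ large enough we have $c\ge2$, $\delta/2\le\hat b_2$ and
$$(a+c-3)\,\delta\ge\hat a+\hat c-5\delta\ge B .$$

Scale all energies in the construction by $\delta$, leaving the costs unchanged. The bounds on $b_1$, $b_2$ and $\Delta$ hold, and the source does not depend on $K$. By Lemma 5.3, $z(B)-z_{\rm DW}\ge K-1\ge T/(8ac)$ for every $K\ge2$. ■

## 6 Algorithmic consequences

Theorem 4.3 also gives a guarantee when the storage cannot be enlarged.

**Corollary 6.1** *Suppose that $(\mathrm P_0)$ is feasible and $B\ge\kappa$. In time polynomial in $T$ and the input size, one can find a solution of $(\mathrm P_B)$ of cost at most*
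$$z(B)+\frac{\kappa}{B}\,\big(z(0)-z(B)\big)+\gamma .$$

**Proof** Combine optimal solutions of $(\mathrm R_B)$ and $(\mathrm R_0)$ with weights $1-\kappa/B$ and $\kappa/B$. The result is feasible for $(\mathrm R_{B-\kappa})$. By convexity, its cost is at most $(1-\kappa/B)z(B)+(\kappa/B)z(0)$. Apply Theorem 4.3. ■

For convex costs, the schedule can be chosen without knowing the cost function. The fractional part of the argument is classical; see Fujishige [7].

**Corollary 6.2** *Suppose that $U\ge\sum_ib_i$. There is one feasible solution $(x,w,e)$ with capacity $b_1+b_2$ such that*
$$\sum_t\varphi(w_t)\le\sum_t\varphi\Big(\sum_ib_ix'_{it}\Big)$$
*for every convex $\varphi:\mathbb R\to\mathbb R$ and every schedule $x'$, fractional or integral.*

**Proof** Let $\bar x$ be a fractional schedule whose demand profile $w$ minimizes $\sum_tw_t^2$. If $t,\tau\in W_i$, $\bar x_{it}>0$ and $\bar x_{i\tau}<1$, then $w_t\le w_\tau$. Otherwise a small transfer would improve $\bar x$.

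Let $\lambda_t$ be the right derivative of $\varphi$ at $w_t$. For such pairs we get $\lambda_t\le\lambda_\tau$, so each row of $\bar x$ minimizes $\sum_t\lambda_tx_{it}$ among feasible rows. The subgradient inequality gives the stated comparison. Theorem 4.3, applied with a linear source, rounds $\bar x$ without changing $w$. ■

Finally, the order of magnitude of the capacity is also forced by complexity. We use the following result of Maack, Pukrop and Rodriguez Rasmussen [10]. Unless P = NP, makespan minimization has no polynomial approximation ratio below $9/8$ when each job has a size and is eligible on an interval of linearly ordered machines.

**Proposition 6.3** *Fix $0\le\delta<1/8$. Unless P = NP, no algorithm polynomial in $T$ and the input size always finds a solution of $(\mathrm P_{\delta b_1})$ of cost at most $z(0)$. This holds even for unit durations and a convex cost with two pieces that is part of the input.*

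**Proof** View machines as periods, and jobs as unit tasks whose demands are their integer sizes. Let $U=\sum_ib_i$. For an integer $C\in[b_1,U]$, use $f(w)=w+\max(0,w-C)$.

If the optimal makespan is at most $C$, then $z(0)=\sum_ib_i$. The returned solution must then have $w_t\le C$ for all $t$. By (3), every period has demand at most $C+\delta b_1\le(1+\delta)C$. Binary search on $C$ gives a $(1+\delta)$-approximation, contradicting [10]. ■

## 7 Conclusions

For preemptive tasks with time windows and time-invariant piecewise-linear costs, a lossless storage of capacity $\max\{b_1+b_2,\,b_1+\Delta,\,2\Delta\}$ makes the Dantzig-Wolfe bound attainable up to the height of one hump. This capacity is optimal in the worst case. Once it is available, one time-indexed linear program and a rounding procedure suffice, without column generation or branching.

Two questions remain open. The first is the exact capacity a polynomial algorithm needs to match $z(0)$ for convex costs. Unless P = NP, it lies between $b_1/8$ and $2b_1$ in the worst case. The second concerns storage with conversion losses. The procedure may use the storage in every period, so its analysis does not carry over to that setting.
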